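# Finite Horizon Stepsize Rules: A Sharp Window for the Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Rybin and Luo design stepsizes for the primal-dual method for linear programming (LP) by solving a semidefinite program (SDP) over polynomials. Their design takes the augmented Lagrangian penalty $\beta$ as given. We ask how $\beta$ should be chosen.

Let the singular values of the constraint matrix lie in $[\mu,L]$. We show that the SDP value at horizon $T$ decays at the exponential rate $((L-\mu)/(L+\mu))^{T/2}$ for every $\beta>0$. Real stepsizes attain this rate if and only if $\beta\mu\ge2$. Positive stepsizes that also converge locally, when repeated cyclically with projection, attain it if and only if $2\le\beta\mu\le a^*$. Here $a^*$ depends only on $L/\mu$ and satisfies $2\sqrt2<a^*<4$.

The default $\beta=4/\mu$ is therefore outside the window for every condition number. For that penalty, every positive schedule with a nearly optimal rate fails to converge, from almost every start, on some nondegenerate LP with two variables. For $L\ge2\mu$ we also determine the best rates outside the window, up to absolute constants.

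## 1 Introduction

The primal-dual method for LP has two kinds of hyperparameters: the stepsizes and the penalty $\beta$. Zhang, Rybin and Luo [1] optimize the stepsizes for a prescribed number of iterations. They drop the projection, write the error as a polynomial in a $2\times2$ matrix, and minimize its worst-case norm by an SDP. The reciprocal roots of the optimal polynomial form their Finite Horizon stepsize rule. To solve an LP, they repeat this rule cyclically with the projection restored.

Put $\kappa=L/\mu$ and $a=\beta\mu$. The guarantee in [1] assumes $a\ge2$ and amounts to $\mathcal O(a\kappa\log(1/\epsilon))$ iterations. The experiments use $a=4$. This leaves open whether a larger penalty really slows the method, and whether a smaller one could speed it up.

We find that the SDP has the same exponent for every penalty, namely
$$r:=\operatorname{artanh}(1/\kappa)=\tfrac12\log\frac{L+\mu}{L-\mu}.$$
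The penalty instead governs two properties that the SDP does not encode: whether the roots are real, and whether the schedule still converges once the projection is restored. We call a schedule with the second property *stable*. The table gives the optimal coefficient of $\log(1/\epsilon)$ in the iteration count of the projection-free method, for $\kappa\ge2$.

| Penalty $a=\beta\mu$ | SDP | Real stepsizes | Stable stepsizes |
|---|---|---|---|
| $0<a\le2/\kappa$ | $1/r$ | $\Theta(1/a^2)$ | $\Theta(1/a^2)$ |
| $2/\kappa<a<2$ | $1/r$ | $\Theta(\kappa/a)$ | $\Theta(\kappa/a)$ |
| $2\le a\le a^*$ | $1/r$ | $1/r$ | $1/r$ |
| $a>a^*$ | $1/r$ | $1/r$ | $\Theta(\kappa a/\log a)$ |

Every entry written with $\Theta$ is strictly larger than $1/r$. Our contributions are the following.

- We find the exact exponent of the design problem of [1]. For $a\ge2$ we give positive stepsizes that attain it, which removes the factor $a$ from the leading term of the known guarantee.
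- We show that the SDP is a relaxation of the stepsize problem. Its gap is exponential in $T$ when $a<2$ and bounded in $T$ when $a\ge2$. It can be inexact even at $a=2$.
- We identify a second sharp threshold $a^*\in(2\sqrt2,4)$, above which the optimal exponent is incompatible with stability. Every $\beta\in[2/\mu,\,2\sqrt2/\mu]$ lies in the window, whatever the value of $L$.

### 1.1 Notations

- **Matrices.** $\|\cdot\|$ is the spectral norm. We assume $0<\mu<L$ except in Section 5. Our $\kappa$ is the condition number bound for the constraint matrix, while in [1] that symbol refers to the update matrix.
- **Polynomials.** $\mathcal P_T$ is the set of real polynomials of degree at most $T$ with $p(0)=1$. We write $\|p\|_X=\max_X|p|$, and $C_n$ is the Chebyshev polynomial of degree $n$.
- **Green functions.** For a compact set $X\subset\mathbb C$, $g_X$ is the Green function of its complement with pole at infinity, extended by zero on $X$. Our sets are finite unions of segments and circular arcs with connected complement, so $g_X$ is continuous.

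## 2 Main Methods

### 2.1 LP Formulation and Algorithms

Consider $\min\{c^\top x: Ax=b,\ x\ge0\}$, where $A$ has full row rank and singular values in $[\mu,L]$. With $z=(x,y)$, the primal-dual method is
$$x^{t}=\Big(x^{t-1}-\eta_t\big(c+A^\top y^{t-1}+\beta A^\top(Ax^{t-1}-b)\big)\Big)^+,\qquad y^{t}=y^{t-1}+\eta_t(Ax^{t-1}-b).\tag{1}$$
Without the projection, a step multiplies the error by $I-\eta_tM$, where
$$M=\begin{bmatrix}\beta A^\top A&A^\top\\-A&0\end{bmatrix}.$$
As shown in [1], $M$ is orthogonally similar to the direct sum of a zero block and one block
$$B(\sigma)=\begin{bmatrix}\beta\sigma^2&\sigma\\-\sigma&0\end{bmatrix}$$
for each singular value $\sigma$ of $A$. A schedule $(\eta_1,\dots,\eta_T)$ has the polynomial $p(\lambda)=\prod_t(1-\eta_t\lambda)$. Define
$$E(p)=\max_{\sigma\in[\mu,L]}\|p(B(\sigma))\|,\qquad V_T=\min_{p\in\mathcal P_T}E(p).\tag{2}$$
Then $V_T$ is the value of the SDP in [1], before the interval $[\mu,L]$ is discretized.

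An LP is *nondegenerate* if it has a KKT point $z^*$ and a basis $\mathcal B$ such that $A_{\mathcal B}$ is invertible, $x^*_{\mathcal B}>0$, and $(c+A^\top y^*)_j>0$ for $j\notin\mathcal B$. Its KKT point is then unique.

A schedule of positive stepsizes is **stable** if, for every nondegenerate LP in our class, its cyclic repetition in (1) converges to $z^*$ from all points in some neighborhood of $z^*$. This is a weak requirement. The neighborhood may depend on the LP, and no rate is demanded.

Let $R_{\rm sdp}$, $R_{\rm real}$ and $R_{\rm stab}$ be the suprema of $-\frac1T\log E(p)$ over all $T\ge1$ and, respectively, over $\mathcal P_T$, over real schedules of length $T$, and over stable schedules of length $T$. Thus $R_{\rm stab}\le R_{\rm real}\le R_{\rm sdp}$. Since $E(pq)\le E(p)E(q)$, the horizon needed for $E\le\epsilon$ is $(1+o(1))\log(1/\epsilon)/R$ in each case.

> **For which penalties $\beta$ is $R_{\rm sdp}$ largest, and when do real, stable stepsizes attain it?**

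### 2.2 A Two-Interval Stepsize Rule

**Step 1: normalization.** Replacing $(A,b,c,\beta,\eta_t)$ by $(\beta A,\beta b,\beta c,1,\eta_t/\beta)$ leaves (1) unchanged. In all derivations we therefore take $\beta=1$, with singular values in $[a,\ell]$, where $\ell=a\kappa$.

**Step 2: the spectrum.** Write $s=\sigma^2$. The eigenvalues $\lambda_\pm(s)$ of $B=B(\sigma)$ solve $\lambda^2-s\lambda+s=0$. Equivalently,
$$s=s(\lambda):=\frac{\lambda^2}{\lambda-1},\qquad\text{or}\qquad\Big(\frac2\lambda-1\Big)^2=1-\frac4s.\tag{3}$$
For $s\le4$ they are conjugate points of the circle $|\lambda-1|=1$. For $s\ge4$ they satisfy $1<\lambda_-\le2\le\lambda_+<s$, with $\lambda_-$ decreasing and $\lambda_+$ increasing in $s$. In both cases,
$$\det(I-\eta B)=(1-\eta\lambda_+)(1-\eta\lambda_-)=1-\eta(1-\eta)s.\tag{4}$$
We use the sets
$$K=\{\lambda:s(\lambda)\in[a^2,\ell^2]\},\qquad \Sigma=\{\lambda:s(\lambda)\in(0,\ell^2]\},\qquad S=[\lambda_-(\ell^2),\lambda_+(\ell^2)],$$
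where $S$ is defined for $\ell>2$. The SDP involves only $K$. Stability involves the larger set $\Sigma$, because a basis matrix can have smaller singular values than $A$.

For $a=2$ we have $K=S$. For $a>2$, the set $K$ consists of two intervals $K_-\subset(1,2)$ and $K_+\subset(2,\infty)$. It is $S$ with one open *gap* removed.

**Step 3: from eigenvalues to norms.** Put $\delta_\pm=p(\lambda_\pm)$ and $u=|1-4/s|^{1/2}$, so that $|\lambda_+-\lambda_-|=su$. For $s\ne4$, interpolation gives
$$p(B)=\frac{\delta_++\delta_-}2I+\frac{\delta_+-\delta_-}{\lambda_+-\lambda_-}\Big(B-\frac s2I\Big).\tag{5}$$
For $s>4$ we have $\|B-\frac s2I\|\le\frac s2+\sigma\le s$. Using an off-diagonal entry for the lower bound, we obtain
$$\frac{|\delta_+-\delta_-|}{\sigma u}\le\|p(B)\|\le\frac{|\delta_++\delta_-|}2+\frac{|\delta_+-\delta_-|}u\le\frac2u\max|\delta_\pm|.\tag{6}$$
By (3), $|1-\lambda_\pm/2|=u|\lambda_\pm|/2$ for every $s$. A root of $p$ at $2$ therefore cancels the small denominator in (5). Hence, for every $a>0$,
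$$\|p\|_K\le E(p),\qquad E\big((1-\lambda/2)\,q\big)\le C(a,\ell)\,\|q\|_K.\tag{7}$$
The case $s=4$ follows by continuity. These bounds lead to the following rule.

> **Algorithm 1 (Two-interval stepsize rule).**
> 1. Input $\mu$, $L$, a penalty $\beta\ge2/\mu$, and a horizon $T\ge2\kappa+2$.
> 2. If $a\ge3$, set $n=0$. Otherwise set $n=\lceil2\kappa\rceil$ and $\zeta_j=2\sin^2\frac{(2j-1)\pi}{4n}\big/\sin^2\frac{\pi}{4n}$ for $j=1,\dots,n$.
> 3. Find the $q\in\mathcal P_{T-n}$ that minimizes $\|q\|_K$. Denote its roots by $\zeta_{n+1},\dots,\zeta_T$.
> 4. Return $\eta_t=\beta/\zeta_t$ for $t=1,\dots,T$.

Line 3 is a scalar Chebyshev approximation problem, to which the Remez algorithm applies.

## 3 Theoretical Guarantees

We begin with the SDP.

**Proposition 1 (The SDP exponent does not depend on the penalty).** *For every $\beta>0$ and $T\ge1$ we have $V_T\ge e^{-rT}$. Moreover $V_T^{1/T}\to e^{-r}$, so $R_{\rm sdp}=r$.*

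The first threshold decides whether this exponent comes from real stepsizes.

**Theorem 1 (Lower threshold).**

1. *If $a\ge2$, Algorithm 1 returns stepsizes in $(0,\beta)$ whose polynomial satisfies*
$$E(p)\le8a\,e^{-r(T-2\kappa-2)}.\tag{8}$$
2. *If $a<2$, every real schedule of length $T$, negative stepsizes included, satisfies $E(p)\ge e^{-(a/2)rT}$.*

*Thus $R_{\rm real}=r$ if and only if $a\ge2$.*

For $\kappa\ge2$, the bound (8) is at most $216\,a\,V_T$. For $a<2$ and all large $T$, part 2 and Proposition 1 show that every minimizer of the SDP has non-real roots.

The second threshold decides whether the stepsizes can also be stable.

**Theorem 2 (Upper threshold).** *For each $\kappa>1$ there is a number $a^*=a^*(\kappa)\in(2\sqrt2,4)$ with the following properties.*

1. *If $2\le a\le a^*$, then $R_{\rm stab}=r$. If $2\le a<a^*$, the output of Algorithm 1 is itself stable for all large $T$.*
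2. *If $a>a^*$, there is $\delta=\delta(a,\kappa)>0$ such that the following holds for every $T$ and every positive schedule of length $T$ with $E(p)<e^{-(r-\delta)T}$. There is a nondegenerate LP in the class, with one constraint and two variables, on which the cyclic iteration (1) fails to converge for every $x^0$ and all but countably many $y^0$.*

*Thus $R_{\rm stab}=r$ if and only if $2\le a\le a^*$.*

The threshold is determined by the explicit integral (12). Since $a^*<4$, part 2 applies to $\beta=4/\mu$ for every $\kappa$. For all large $T$, every SDP minimizer for this penalty either does not give positive stepsizes or fails on some LP.

That LP is well conditioned. The proof produces an optimal basis whose singular value lies in $(2/\beta,\mu)$, which here is $(\mu/2,\mu)$.

Next we quantify the loss outside the window.

**Proposition 2 (Rates outside the window).**

1. *If $a\le2/\kappa$, then $R_{\rm stab}=R_{\rm real}=-\frac12\log(1-a^2/4)$. The constant stepsize $\beta/2$ attains this exponent.*
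2. *If $2/\kappa<a<2$, then $\dfrac a{4\kappa}\le R_{\rm stab}\le R_{\rm real}\le\dfrac{ar}2$.*
3. *If $a\ge2\sqrt2$ and $\kappa\ge2$, then $\dfrac{\log a}{4a\kappa}\le R_{\rm stab}\le\dfrac{125\log a}{a\kappa}$.*

The SDP is presented in [1] as an exact reformulation of the stepsize problem. Theorem 1 supports this up to a factor independent of $T$ when $a\ge2$. Exact equality can still fail, even though all eigenvalues are then real.

**Proposition 3 (Inexactness with a real spectrum).** *There is an absolute constant $c_0>0$ such that, for all large even $T$, with $a=2$ and $\kappa=(1-T^{-5/2})^{-1/2}$, every real schedule of length $T$ satisfies $E(p)\ge c_0\sqrt T\,V_T$.*

## 4 Proof of Main Results

We use three standard facts from potential theory [3, 4].

- **(F1)** If $X$ is an interval and a real point outside it has distances $d_1<d_2$ to its endpoints, then $g_X=2\operatorname{artanh}\sqrt{d_1/d_2}$ at that point.
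- **(F2)** The Bernstein–Walsh inequality $|p(\lambda)|\le\|p\|_Xe^{Tg_X(\lambda)}$ holds when $\deg p\le T$. It is asymptotically sharp: if $0\notin X$ and $X$ is symmetric about the real axis, then $(\min_{\mathcal P_T}\|p\|_X)^{1/T}\to e^{-g_X(0)}$.
- **(F3)** The equilibrium measure $\nu$ of $X$ satisfies $\int\log|v-w|\,d\nu(w)=g_X(v)+\log\operatorname{cap}X$ for all $v$. An interval of length $d$ has capacity $d/4$.

Throughout, $g=g_K$ and $G=g_{[a^2,\ell^2]}$. By (F1), $G(0)=2r$.

### 4.1 Proof of Proposition 1

The involution $\iota(\lambda)=\lambda/(\lambda-1)$ exchanges $\lambda_+(s)$ and $\lambda_-(s)$. It preserves $K$, fixes $0$, and exchanges $1$ and $\infty$. We have
$$g(\lambda)+g(\iota(\lambda))=G(s(\lambda)).\tag{9}$$
Indeed, both sides vanish on $K$, are harmonic off $K\cup\{1,\infty\}$, and have the same logarithmic poles at $1$ and $\infty$. The maximum principle gives equality.

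Setting $\lambda=0$ yields $g(0)=r$. The proposition now follows from (F2) and (7). ∎

### 4.2 Proof of Theorem 1

The upper bound rests on the following lemma, proved in Section 4.6.

**Lemma 1.** *Let $a\ge2$ and $m\ge1$, and let $q$ minimize $\|q\|_K$ over $\mathcal P_m$. Then $q$ has $m$ real roots, all in $S$, and $\|q\|_K\le2a\,e^{-r(m-1)}$.*

**Step 1: the upper bound.** By Lemma 1 and line 2 of Algorithm 1, all $\zeta_t$ exceed $1$. The stepsizes therefore lie in $(0,\beta)$. If $a\ge3$, then $u\ge\sqrt5/3>1/2$, and (8) follows from (6) and Lemma 1.

Suppose $2\le a<3$. The first $n$ steps have the polynomial $h(\lambda)=C_n(1-2\lambda/\Lambda)$, where
$$\Lambda=\frac2{\sin^2(\pi/4n)}\ge\frac{32n^2}{\pi^2}\ge9\kappa^2\ge\ell^2.$$
Its smallest root is $2$. For $0<\lambda\le4$, every other factor of $h$ has modulus at most $1$, so $|h(\lambda)|\le|1-\lambda/2|\le2|1-2/\lambda|$. For $4\le\lambda\le\Lambda$, we have $|h(\lambda)|\le1\le2|1-2/\lambda|$.

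Thus $|h(\lambda_\pm)|\le2u$ by (3), and (6) gives $E(hq)\le4\|q\|_K$. Lemma 1 and $n\le2\kappa+1$ yield (8).

**Step 2: a scalar problem for $a<2$.** Put $\alpha=a/2$. For a real schedule, (4) gives
$$D(s):=\det p(B(\sqrt s))=\prod_t(1-\gamma_ts),\qquad\gamma_t=\eta_t(1-\eta_t)\le\tfrac14.$$
So the zeros of $D$ lie in $(-\infty,0)\cup[4,\infty)$, and $|D|\le E(p)^2$ on $[a^2,\ell^2]$. In particular,
$$E(p)^2\ge D(a^2)\ge(1-\alpha^2)^T.\tag{10}$$
If $\ell\le2$, then $\alpha\le1/\kappa$. Comparing power series gives $-\frac12\log(1-\alpha^2)\le\alpha\operatorname{artanh}\alpha\le\alpha r$, which proves part 2 in this case.

**Step 3: a Harnack inequality for $a<2<\ell$.** Let $\widetilde G=g_{[4,\ell^2]}$ and
$$v(s)=2\log E(p)+T\widetilde G(s)-\log|D(s)|.$$
By (F2), $v\ge0$. Also $v(a^2)\ge T\widetilde G(a^2)$.

The map $\tau(s)=\sqrt{(s-4)/(s-\ell^2)}$ sends the complement of $[4,\ell^2]$ in the Riemann sphere conformally onto the right half-plane. We have
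$$\tau(0)=t:=\frac2\ell,\qquad\tau(a^2)=\theta t,\qquad\theta:=\sqrt{\frac{1-\alpha^2}{1-\alpha^2t^2}}<1.$$
In this coordinate, $v$ is harmonic except for finitely many positive logarithmic poles $\tau_j$, listed with multiplicity. They come from the zeros of $D$ outside $[4,\ell^2]$, and from $s=\infty$ if $\deg D<T$. By Step 2, each $\tau_j$ is real and exceeds $t$. Hence
$$v=v_0+\sum_j\log\Big|\frac{\tau_j+\tau}{\tau_j-\tau}\Big|,$$
where $v_0$ is harmonic, and nonnegative by the minimum principle.

Each summand is positive and increasing on $(0,t]$. By Harnack's inequality in the half-plane, the value of $v_0$ at $\tau=t$ is at least $\theta$ times its value at $\tau=\theta t$. In the variable $s$, these facts give $v(0)\ge\theta\,v(a^2)$. Since $D(0)=1$, (F1) yields
$$-\tfrac1T\log E(p)\le\Phi(t):=\operatorname{artanh}t-\theta\operatorname{artanh}(\theta t).$$

**Step 4: comparison with $r$.** Fix $\alpha$ and regard $\theta$ as an increasing function of $t\in[0,1)$. The identities
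$$(\theta t)'=\frac{\theta}{1-\alpha^2t^2},\qquad1-\theta^2t^2=\frac{1-t^2}{1-\alpha^2t^2}$$
give
$$\Phi'(t)=\frac{1-\theta^2}{1-t^2}-\theta'\operatorname{artanh}(\theta t)\le\frac{1-\theta^2}{1-t^2}=\frac{\alpha^2}{1-\alpha^2t^2}.$$
Integrating from $0$ gives $\Phi(t)\le\alpha\operatorname{artanh}(\alpha t)$. At $t=2/\ell$ the right side equals $\alpha r$. ∎

### 4.3 Proof of Theorem 2

The proof has four steps.

- **Step 1** reduces stability to a bound for $p$ on the gap.
- **Step 2** computes the height of $g$ on the gap.
- **Step 3** shows that this height crosses $r$ between $a=2\sqrt2$ and $a=4$.
- **Step 4** converts the height into bounds on polynomials.

**Step 1.** The next lemma is proved in Section 4.7.

**Lemma 2.** *Let $p$ be the polynomial of a positive schedule.*

1. *If $|p|<1$ on $\Sigma$, the schedule is stable, and the local convergence is linear.*
2. *Suppose $|p(\lambda)|>1$ for some $\lambda\in\Sigma$. Then there is a nondegenerate LP in the class, with one constraint and two variables, on which the cyclic iteration fails to converge for every $x^0$ and all but countably many $y^0$. Its basis has singular value as close to $\sqrt{s(\lambda)}$ as we wish.*

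On the circle, (4) gives $|p(\lambda)|^2=\prod_t(1-\eta_t(1-\eta_t)s)$. We therefore have a sufficient condition for stability:

**(S)** *All normalized stepsizes lie in $(0,1]$, at least one is less than $1$, and, if $\ell>2$, $|p|<1$ on $S$.*

**Step 2.** Fix $\kappa$ and define $H(a)=\max_Sg$ for $a\ge2$. Thus $H(2)=0$. For $a>2$, let $\Psi$ be the Green function of $[0,4]\cup[a^2,\ell^2]$.

The map $s(\lambda)$ sends $\{|\lambda-1|>1\}$ conformally onto $\mathbb C\setminus[0,4]$. On this region, $g-g\circ\iota$ is harmonic off $K_+$ and equals $\log|\lambda|+\mathcal O(1)$ at infinity. It vanishes on $K_+$. It also vanishes on the circle, where $\iota(\lambda)=\bar\lambda$. Hence it equals $\Psi\circ s$. Together with (9), this gives
$$2g(\lambda_\pm(s))=G(s)\pm\Psi(s)\quad(4\le s\le a^2),\qquad 2H(a)=\max_{4\le s\le a^2}\big(G(s)+\Psi(s)\big).\tag{11}$$

Put $W(t)=((a^2-t)(\ell^2-t))^{-1/2}$. The classical formulas for Green functions of one and two intervals [6] read, on $[4,a^2]$,
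$$G(s)=2r-\int_0^sW(t)\,dt,\qquad\Psi(s)=\int_4^s\frac{\bar s-t}{\sqrt{t(t-4)}}\,W(t)\,dt.$$
The constant $\bar s$ is fixed by $\Psi(a^2)=0$. In other words, $\bar s$ is the mean of $t$ on $(4,a^2)$ under the weight $W(t)/\sqrt{t(t-4)}$. Consequently,
$$2(H(a)-r)=\max_{4\le s\le a^2}\int_0^sf_{\bar s}(t)W(t)\,dt,\qquad f_\gamma(t):=\begin{cases}-1,&t\le4,\\[2pt]\dfrac{\gamma-t}{\sqrt{t(t-4)}}-1,&t>4.\end{cases}\tag{12}$$
These formulas show that $H$ is continuous on $(2,\infty)$.

It is also strictly increasing. After dividing $s$ by $a^2$, the function $G$ belongs to the fixed set $[1,\kappa^2]$, and $\Psi$ belongs to $[0,4/a^2]\cup[1,\kappa^2]$. The maximum in (11) is attained at a point of $[4/a^2,1)$. Increasing $a$ keeps that point admissible and shrinks the second set, which strictly increases $\Psi$ at that point.

**Step 3.** We show that $H(2\sqrt2)<r<H(4)$.

*The case $a^2=8$.* Since $\bar s\le8$, we have $f_{\bar s}\le f_8$. Write $W(t)=\phi(t)/(8-t)$, where $\phi(t)=\sqrt{(8-t)/(\ell^2-t)}$ is positive and strictly decreasing. Let
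$$F(s)=\int_0^s\frac{f_8(t)}{8-t}\,dt.$$
For $0<s\le4$, $F(s)=\log(1-s/8)<0$. For $4<s<8$, write $s=(w+1)^2/w$ with $w>1$. Then $\int_4^s(t(t-4))^{-1/2}dt=\log w$, and
$$F(s)=\log\big(w(1-s/8)\big)=\log\big(1-(w-3)^2/8\big)\le0.$$
For $4\le s<8$, integration by parts gives
$$\int_0^sf_8W=\phi(s)F(s)-\int_0^sF\phi'<0.$$
At $s=8$ we have $g(\lambda_\pm)=0$. Hence $H(2\sqrt2)<r$.

*The case $a=4$.* Write $W(t)=\psi(t)/\sqrt{16-t}$, where $\psi(t)=(\ell^2-t)^{-1/2}$ is increasing. Deleting an increasing factor from a weight can only lower the mean. The substitution $t=16-12\sin^2\vartheta$ therefore gives
$$\bar s\ge16\,\frac{\int_0^{\pi/2}(1-\frac34\sin^2\vartheta)^{1/2}\,d\vartheta}{\int_0^{\pi/2}(1-\frac34\sin^2\vartheta)^{-1/2}\,d\vartheta}=16\cdot\frac{1.21105\ldots}{2.15651\ldots}>8.98,$$
using the tabulated complete elliptic integrals [7].

Take $s_0=169/30$. On $(4,s_0]$ we have $t+\sqrt{t(t-4)}\le26/3<8.98$. Thus $f_{8.98}$ is negative on $(0,4)$ and positive on $(4,s_0)$. Since $\psi$ is increasing,
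$$\int_0^{s_0}f_{\bar s}W\ge\psi(4)\,(I_1-I_2),$$
where
$$I_1=\int_4^{s_0}\frac{(8.98-t)\,dt}{\sqrt{t(t-4)(16-t)}},\qquad I_2=\int_0^{s_0}\frac{dt}{\sqrt{16-t}}=8-2\sqrt{\tfrac{311}{30}}<1.561.$$
Neither integral depends on $\kappa$.

In $I_1$, substitute $t=4+v$ with $v=2\cosh\vartheta-2$ and $0\le\vartheta\le\vartheta_0=\log(10/3)=1.20397\ldots$. We have
$$\int_0^{\vartheta_0}v\,d\vartheta=\tfrac{91}{30}-2\vartheta_0<0.626,\qquad\int_0^{\vartheta_0}v^2\,d\vartheta=\tfrac{9919}{1800}-\tfrac{182}{15}+6\vartheta_0<0.602.$$
By convexity, $(12-v)^{-1/2}\ge(1+v/24)/\sqrt{12}$. So
$$\sqrt{12}\,I_1\ge\int_0^{\vartheta_0}(4.98-v)\Big(1+\frac v{24}\Big)d\vartheta>4.98(1.2039)-0.7925(0.626)-\frac{0.602}{24}>5.47.$$
Thus $I_1>1.579>I_2$, and $H(4)>r$.

We define $a^*\in(2\sqrt2,4)$ as the unique solution of $H(a^*)=r$.

**Step 4.** Suppose $2\le a\le a^*$, and let $p$ come from Algorithm 1. By (F2) and (8),
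$$\|p\|_S\le8a\,e^{r(2\kappa+2)}\,e^{-(r-H(a))T}.$$
If $a<a^*$, this is less than $1$ for large $T$, and (S) gives stability.

If $a=a^*$, the bound does not depend on $T$. On $S$ we have $0<1-\lambda/\ell^2<1-1/\ell^2$. Appending a fixed number of steps of size $1/\ell^2$ therefore enforces (S), and multiplies $E$ by at most a constant. In both cases $R_{\rm stab}=r$.

Now suppose $a>a^*$. By (11), there are $\delta_0>0$ and a closed interval $J\subset(2,\lambda_+(a^2))$ on which $g\ge r+\delta_0$. Let $\omega\in(0,1)$ be the harmonic measure of $J$ at $0$ in the complement of $K\cup J$.

For $p\in\mathcal P_T$, the function $\log|p|-Tg$ is subharmonic and bounded above in that domain. It equals $-rT$ at $0$. The two-constants theorem [3] gives
$$-rT\le(1-\omega)\log\|p\|_K+\omega\big(\log\|p\|_J-(r+\delta_0)T\big).$$
Put $\delta=\omega\delta_0/(1-\omega)$. If $\|p\|_J\le1$, this inequality implies $E(p)\ge\|p\|_K\ge e^{-(r-\delta)T}$.

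Every schedule with smaller error thus has $|p(\lambda)|>1$ at some $\lambda\in J$, where $4<s(\lambda)<a^2$. Lemma 2 gives part 2. The final equivalence follows from parts 1 and 2 together with Theorem 1. ∎

### 4.4 Proof of Proposition 2

**Part 1.** The upper bound is (10). Since $\ell\le2$, (4) gives $\|1-\lambda/2\|_K^2=1-a^2/4$. The constant normalized stepsize $1/2$ is stable by (S), and it attains the bound by (7).

**Part 2.** The upper bound is Theorem 1. For the lower bound, let $q\in\mathcal P_T$ be the polynomial of Young's Chebyshev stepsizes [2] for the interval $S$. The endpoints of $S$ have sum and product both equal to $\ell^2$. By (F1), $\|q\|_S$ decays with exponent
$$g_S(0)=\operatorname{artanh}(2/\ell)\ge2/\ell.\tag{13}$$
On the circular part of $K$, (4) gives $|q|^2\le\exp(-a^2\sum_t\eta_t(1-\eta_t))$. The roots of $q$ tend to the arcsine distribution on $S$, so
$$\frac1T\sum_t\eta_t\to\frac1\ell,\qquad\frac1T\sum_t\eta_t^2\to\frac{\ell^2/2}{\ell^3}=\frac1{2\ell}.$$
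Hence $\|q\|_K$ decays with exponent at least $\min\{2/\ell,\,a^2/(4\ell)\}=a/(4\kappa)$. Append one step of size $1/2$ and apply (7). The schedule satisfies (S) for large $T$.

**Part 3, lower bound.** Let $n=\lceil2\ell\rceil\le8\ell/3$, $N=2n+1$ and $\Lambda=1/\sin^2(\pi/N)$. Then $\ell^2\le\Lambda\le N^2/4$. The Dirichlet kernel
$$k(\Lambda\sin^2\vartheta)=\frac{\sin N\vartheta}{N\sin\vartheta}$$
defines $k\in\mathcal P_n$ with $n$ distinct positive roots, the smallest being $1$. It satisfies $|k|<1$ on $(0,\Lambda]$, so its powers satisfy (S).

On $K_+$ we have $\lambda\ge a^2/2$ and $|k(\lambda)|\le1/(2\sqrt\lambda)\le1/a$. On $K_-$ every factor of $k$ has modulus at most $1$, so
$$|k(\lambda)|\le\lambda-1=\lambda^2/s\le4/a^2\le a^{-2/3}.$$
Applying (6) to the powers of $k$ gives $R_{\rm stab}\ge\frac{2\log a}{3n}\ge\frac{\log a}{4\ell}$.

**Part 3, upper bound.** A stable schedule has $\|p\|_S\le1$ by Lemma 2. The function $g_S$ is concave and positive to the left of $S$, so $g_S(-1)\le2g_S(0)$. By (13) and $\ell\ge4\sqrt2$, this is at most $5/\ell$. Thus (F2) gives
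$$\sum_t\log(1+\eta_t)=\log p(-1)\le5T/\ell.\tag{14}$$
Since $1/\lambda_-(s)=(1+\sqrt{1-4/s})/2$, the length $d$ of $K_-$ satisfies $d\ge a^{-2}-\ell^{-2}\ge3/(4a^2)$. In particular $16/d\le a^5$.

Let $\nu$ be the equilibrium measure of $K_-$. For $\eta\ge1/4$, (F3) gives
$$\int\log|1-\eta\lambda|\,d\nu\ge\log(\eta d/4)\ge-5\log a.$$
For $0<\eta<1/4$, the same integral is at least $\log(1-2\eta)\ge-4\log(1+\eta)$. In both cases it is at least $-25\log a\cdot\log(1+\eta)$. Summing over the steps and using (14), we get $\log E(p)\ge-125\,T\log a/\ell$. ∎

### 4.5 Proof of Proposition 3

Put $\tau=T^{-1/4}$ and $\varepsilon=\tau^5$, so that $T\varepsilon=\tau$. In the signed variable $u=2/\lambda-1$, the set $K$ is $[-\varepsilon,\varepsilon]$, and the two eigenvalues of a block correspond to $\pm u$.

The elements of $\mathcal P_T$ are exactly the functions $P(u)/(1+u)^T$ with $P$ real and monic of degree $T$. Real schedules correspond to real-rooted $P$. We write $\widehat E=E(p)/(\varepsilon/2)^T$.

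**Step 1: a feasible polynomial with $\widehat E=\mathcal O(\sqrt T)$.** Take the Padé-type factor
$$Q(u)=u^2+\frac{3(Tu+1)}{T^2-1}.$$
The Taylor series of $Q(u)(1+u)^{-T}$ has no terms of degree $1$ or $3$. This function is $\mathcal O(T^{-2})$ on the disc $|u|\le1/T$. By Cauchy's estimates, its odd part is $\mathcal O(T^3|u|^5)$ for $|u|\le\varepsilon$.

Let $P$ be $Q$ times the monic Chebyshev polynomial of degree $T-2$ for $[-\varepsilon,\varepsilon]$. That polynomial is even and bounded by $2(\varepsilon/2)^{T-2}$ on the interval. By (6),
$$\widehat E=\mathcal O\big(\varepsilon^{-2}(T^{-2}+T^3\varepsilon^4)\big)=\mathcal O(\sqrt T).$$

**Step 2: real schedules have $\widehat E=\Omega(T)$.** Suppose instead that $\widehat E=o(\tau^{-4})$ along a sequence of even horizons. Substitute $u=\frac\varepsilon2(\zeta+\zeta^{-1})$ and write
$$P(u)=(\varepsilon/2)^T\zeta^{-T}h(\zeta),\qquad h(\zeta)=\prod_j(1-2\xi_j\zeta+\zeta^2)=\sum_kh_k\zeta^k,$$
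where the $\xi_j$ are real and $h_0=1$. Every zero of $h$ is real or has modulus $1$.

On the unit circle, $f(\zeta)=h(\zeta)(1+u)^{-T}$ is bounded by $\widehat E$. Hence $|h_k|\le2\widehat E$ for large $T$. Since $T$ is even, the first inequality of (6) shows that every odd Laurent coefficient of $f$ is $\mathcal O(\varepsilon\widehat E)=o(\tau)$.

Write $(1+u)^{-T}=\sum_{k\in\mathbb Z}w_k\zeta^k$. The binomial series gives $w_{-k}=w_k$ and $|w_k|\le2\tau^{|k|}$. For fixed $k\ge0$, it also gives $w_k=(1+o(1))(-\tau/2)^k/k!$.

Put $d_k=h_k\tau^k$. Then $|d_k|\le o(1)\,\tau^{k-4}$, uniformly for $k\ge4$. The coefficient of $\zeta^3$ in $f$ is $h_3w_0+\mathcal O(\tau\widehat E)$, so $d_3=o(1)$.

Now multiply the coefficient of $\zeta$ by $\tau$, and divide the coefficient of $\zeta^{-1}$ by $\tau$. This gives
$$(1+o(1))\,d_1-(\tfrac12+o(1))\,d_2=o(1),\qquad(\tfrac18+o(1))\,d_1-(\tfrac1{48}+o(1))\,d_2=\tfrac12+o(1).$$
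So $d_1\to6$ and $d_2\to12$, and $h(\tau\zeta)\to1+6\zeta+12\zeta^2$ locally uniformly.

The limit has non-real zeros. By Hurwitz's theorem, $h$ eventually has a non-real zero of modulus $\mathcal O(\tau)<1$. This is a contradiction. ∎

### 4.6 Proof of Lemma 1

This is a Totik–Widom type bound. We adapt the counting argument of Christiansen, Simon and Zinchenko [5] and evaluate its constants for $K$.

Put $\epsilon=\|q\|_K\in(0,1)$. The functions $\lambda,\dots,\lambda^m$ form a Haar system on $K\subset(0,\infty)$. By the alternation theorem, $q$ takes the values $\pm\epsilon$ alternately at points $\xi_0<\dots<\xi_m$ of $K$.

For each $\vartheta\in(0,\pi)$, the polynomial $q/\epsilon-\cos\vartheta$ thus has exactly one root in each interval $(\xi_{i-1},\xi_i)$. All its roots lie in $S$, and at most one lies in the gap. The choice $\vartheta=\pi/2$ proves the first claim.

The map $u(\lambda)=2/\lambda-1$ sends $K$ onto $U=\{u:u^2\in[u_a^2,u_\ell^2]\}$, where $u_\sigma=\sqrt{1-4/\sigma^2}$. Hence $g_U(u)=\frac12g_{[u_a^2,u_\ell^2]}(u^2)$. By (F1), $g_U(-1)=r$, and on the image of the gap
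$$g_U\le g_U(0)=\log\frac{u_\ell+u_a}{\sqrt{u_\ell^2-u_a^2}}\le\log\frac a{\sqrt{1-\kappa^{-2}}}=\log(a\cosh r)\le\log a+r.$$

Let $\nu$ be the equilibrium measure of $U$, transported to $K$. Since $1-\lambda/\zeta=(u(\lambda)-u(\zeta))/(u(\lambda)+1)$, (F3) gives
$$\int\log|1-\lambda/\zeta|\,d\nu(\lambda)=g_U(u(\zeta))-r.$$
Summing over the roots $\zeta$ of $q/\epsilon-\cos\vartheta$, we obtain
$$\int\log|q/\epsilon-\cos\vartheta|\,d\nu\le\log(1/\epsilon-\cos\vartheta)-r(m-1)+\log a.$$

Average over $\vartheta\in(0,\pi)$. The left side becomes $-\log2$, by (F3) for $[-1,1]$ and $|q/\epsilon|\le1$ on $K$. The first term on the right becomes at most $\log(1/\epsilon)$, by concavity. Rearranging proves the bound. ∎

### 4.7 Proof of Lemma 2

**Part 1.** Every step of (1) is continuous and fixes $z^*$. By nondegeneracy, there is a neighborhood of $z^*$ in which each of the $T$ steps sets the nonbasic variables to zero and clips no basic variable.

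After one step, and as long as the iterates remain in this neighborhood, each step multiplies $(x_{\mathcal B}-x^*_{\mathcal B},\,y-y^*)$ by $I-\eta_tM_{\mathcal B}$. Here $M_{\mathcal B}$ is the matrix $M$ built from $A_{\mathcal B}$.

The singular values of $A_{\mathcal B}$ lie in $(0,\ell]$, so the eigenvalues of $M_{\mathcal B}$ lie in $\Sigma$. Thus $p(M_{\mathcal B})$ has spectral radius less than $1$. Iterates that start close enough stay in the neighborhood and converge linearly.

**Part 2.** The projection is not injective, so an unstable direction alone does not rule out convergence from a large set of starting points. We handle this by choosing the data generically.

By continuity, there is an open interval of values $\sigma\in(0,\ell)$, as near $\sqrt{s(\lambda)}$ as we wish, for which $B(\sigma)$ has an eigenvalue at which $|p|>1$. We again call this eigenvalue $\lambda$. Consider
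$$\min\ x_2\quad\text{s.t.}\quad\sigma x_1+\sigma'x_2=\sigma,\quad x\ge0,\tag{15}$$
with $\sigma$ in this interval and $a^2<\sigma^2+\sigma'^2<\ell^2$. These conditions define a nonempty open set of pairs $(\sigma,\sigma')$. Each such LP is in the class and is nondegenerate, with $z^*=(1,0,0)$.

Every step is piecewise affine. Its linear parts are $P(I-\eta_tM)$, where $P$ sets some of the two primal coordinates to zero. For a finite product $N$ of these matrices, write $N(0,0,1)^\top=(n_1,n_2,n_3)^\top$ and
$$Q_N=n_1^2+\sigma n_1n_3+n_3^2.$$
This is a polynomial in $(\sigma,\sigma')$. It equals $1$ at the origin, where $M=0$. There are countably many products, so we can choose an admissible pair with $Q_N\ne0$ for every $N$.

The vector $(\lambda,\sigma)$ is a left eigenvector of $B(\sigma)$ for $\lambda$. Put $\varphi(z)=\lambda(x_1-1)+\sigma y$. Suppose the iterates converge. Their limit is fixed by a positive step, so it is the KKT point $z^*$. By the argument in part 1, every sufficiently late cycle multiplies $\varphi$ by $p(\lambda)$. Since $|p(\lambda)|>1$, this forces $\varphi(z^k)=0$ for some $k$.

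Fix $x^0$, the index $k$, and the clipping pattern of the first $k$ steps. Then $\varphi(z^k)$ is an affine function of $y^0$ with slope $\lambda n_1+\sigma n_3$. The slope is nonzero, because
$$(\lambda_+n_1+\sigma n_3)(\lambda_-n_1+\sigma n_3)=\sigma^2Q_N.$$
So at most one $y^0$ gives $\varphi(z^k)=0$. There are countably many indices and patterns, which proves the claim. ∎

## 5 Case Study on the Toy Example

Both thresholds are visible in the toy example of [1], where $\mu=L=1$ and $T=2$. We return to the original units. The SDP value is $0$, and its only minimizer is the characteristic polynomial of $B(1)$:
$$p(\lambda)=1-\beta\lambda+\lambda^2.$$
Its roots are real exactly when $\beta\ge2$. Between them, $p$ falls to $1-\beta^2/4$, which is less than $-1$ exactly when $\beta>2\sqrt2$.

For $\beta=4$, the stepsizes are $2\mp\sqrt3$, and they solve the projection-free toy problem in two steps. Now take (15) with $\sigma=\sqrt{4/7}$ and $\sigma'=\sqrt{3/7}$. This constraint matrix also has singular value $1$, so it receives the same stepsizes. However, $B(\sqrt{4/7})$ has the eigenvalue $2$, and $p(2)=-3$. Near the solution, every cycle triples the size of one component of the error.

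**Remark.** Theorem 2 concerns schedules whose exponent is close to $r$. The Netlib experiments of [1] use $T\le10$. Our results do not imply that such short schedules are unstable on ill-conditioned instances.

## 6 Related Works

**Stepsize design for primal-dual methods.** The closest work is [1], from which we take the method, the $2\times2$ reduction, the SDP and the cyclic use of a schedule. Its analysis compares the SDP with Young's stepsizes [2] on a single interval. For the interval $S$ this gives the exponent (13), which is about $r/2$ at $a=4$ when $\kappa$ is large. The rest of the rate comes from the spectral gap, and the gap is also where stability is lost.

Shugart and Altschuler [8] study bilinear problems without a penalty or a projection. They attain the exponent $r$ with primal and dual stepsizes of opposite signs. They also show that shared real stepsizes fail, while complex ones can succeed. This is the endpoint $\beta=0$ of our question. Proposition 1 and Theorem 1 cover every $\beta>0$, and show that positive shared stepsizes match their exponent exactly when $\beta\ge2/\mu$.

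**Polynomial methods and saddle point matrices.** Green functions are a standard tool for polynomial iterations [4], and spectral shapes have been used to analyze games [9]. Iterations for two intervals are classical [10], and they underlie the gains from cyclical stepsizes in [11, 12]. Conditions for a saddle point matrix to have a real spectrum are given in [13, 14].

An earlier invariance result is due to Fischer, Ramage, Silvester and Wathen [15]. They show that certain preconditioned augmented systems with very different spectra have identical minimum residual convergence for a natural starting vector. Their leading block is a multiple of the identity, whereas ours is $\beta A^\top A$. Theorem 1(2) is in the spirit of Erdős's inequality for polynomials with restricted real zeros [16].

**Long steps with projection.** Bok and Altschuler [17] prove acceleration for projected gradient descent with silver stepsizes. They also observe that two Chebyshev steps need not contract when a projection is inserted. For a positive definite quadratic, however, restricting the Hessian to a face keeps its eigenvalues in the original interval, so Young's stepsizes remain locally stable at nondegenerate solutions.

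The failure in Theorem 2 is different, because it persists after the active set has been identified. The reduction of local convergence to the active submatrix, used in Lemma 2(1), is known for other primal-dual methods [18, 19]. We are not aware of an earlier upper threshold on the penalty of the kind in Theorem 2.

## 7 Conclusion

The finite horizon SDP has exponent $\operatorname{artanh}(\mu/L)$ for every penalty. Real stepsizes attain it exactly when $\beta\mu\ge2$, and stable stepsizes attain it exactly when $2\le\beta\mu\le a^*$. The range $2\le\beta\mu\le2\sqrt2$ is always inside this window, and $\beta\mu=4$ never is.

Our stability guarantee is local, and we do not claim a global rate for the projected method. The exact values of the exponents in parts 2 and 3 of Proposition 2 remain open. It would also be useful to know the first horizon at which the SDP solution loses stability when $a>a^*$.
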